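# Learning ReLU Recurrent Networks with Gaussian Dropout

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise is often injected into recurrent networks to help them generalize. For sigmoid networks with unrestricted weights, it is known to reduce the sample complexity from linear to logarithmic in the sequence length $T$. The corresponding question for ReLU networks has remained open. We settle it, and the answer depends on the kind of noise. Under Gaussian dropout and similar multiplicative noise of level $\sigma$, a ReLU recurrent network with $w$ parameters can be learned to excess error $\varepsilon$ from
$$O\left(\frac{w}{\varepsilon^2}\left[\ln\binom{w+T}{w}+\ln\frac1\sigma\right]\right)$$
examples, with no bound on the weights, inputs or activations. We prove a lower bound that matches in all four parameters. For fixed $\sigma$ and long sequences, the sample complexity is thus of order $w^2\ln(T/w)/\varepsilon^2$. It becomes nearly linear in $w$ when the weights have at most exponential range. Under additive Gaussian noise or Bernoulli dropout, in contrast, $\Omega(wT/\varepsilon^2)$ examples are still necessary.

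## 1 Introduction

A recurrent network applies the same $w$ parameters at each of $T$ time steps. Although the number of parameters is fixed, the capacity of the model grows with $T$, because every step can expose one more digit of a real weight. Such computations are fragile, so it is natural to expect noise to remove the excess capacity. Noise injection has a long history in recurrent networks (Jim et al., 1996; Lim et al., 2021). Its best-known form is dropout, which multiplies each activation by a Bernoulli or Gaussian variable (Srivastava et al., 2014).

Koiran and Sontag (1998) placed the VC dimension of noiseless recurrent networks with piecewise polynomial activations between orders $wT$ and $w^2T$. Later counting bounds for ReLU networks are also at least linear in the length or depth (Akpinar et al., 2019; Bartlett et al., 2019). Norm-based bounds avoid this growth only by restricting the recurrent matrix (Chen et al., 2020). Capacity bounds for dropout, such as those of Gao and Zhou (2016) and Arora et al. (2021), concern feedforward networks with a constrained norm or regularizer. On the computational side, Maass and Orponen (1998) showed that noisy analog systems with bounded states recognize only regular languages.

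The closest work is that of Fathollah Pour and Ashtiani (2022, 2023). Their idea is that noise turns numerical closeness into closeness in total variation, which subsequent layers cannot amplify. For sigmoid recurrent networks with additive Gaussian noise, they obtained a sample complexity of order $w\ln(wT/\sigma)$ at fixed accuracy, against $\Omega(wT)$ without noise. Their argument needs a bounded activation, and they left unbounded activations such as ReLU open. To our knowledge, no bound sublinear in $T$ was known for ReLU networks with unrestricted weights under any of these forms of noise.

We answer the question in three parts. First, we show that a network with smooth multiplicative noise depends on its parameters only through rough ratios of products along paths (§3). Second, we count the possible patterns of these ratios and obtain a sample complexity logarithmic in $T$ (§4). Third, we prove that this bound is optimal, and that neither additive noise nor Bernoulli dropout gives such a reduction (§5). In particular, Bernoulli and Gaussian dropout with the same mean and variance differ exponentially in their dependence on $T$.

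## 2 Noisy Recurrent Networks

This section describes the networks, the noise and the learning problem. The letters $C$ and $c$ denote positive constants, universal unless stated otherwise.

### 2.1 Networks and Notation

A network of width $q$ reads a sequence $x=(x_1,\dots,x_T)$ of vectors in $\mathbb R^d$. Starting from $h_0=0$, it computes
$$z_t=Ah_{t-1}+Bx_t+b,\qquad h_t=\xi_t\odot\operatorname{relu}(z_t),\qquad o=\gamma^\top h_T+\gamma_0. \tag{1}$$
The parameter $\theta=(A,B,b,\gamma,\gamma_0)$ ranges over $\mathbb R^w$, where $w=q^2+qd+2q+1$. The coordinates of $\xi_1,\dots,\xi_T$ are independent copies of a random variable $\xi$. The network predicts $1$ when $o>0$, and we write
$$F_\theta(x)=\Pr(o>0).$$
For $R\ge e$, let $\Theta_R$ be the set of parameters whose nonzero coordinates have magnitude in $[1/R,R]$.

### 2.2 Smooth Multiplicative Noise

**Definition 1 (Smooth noise).** Let $0<\sigma\le1$. A random variable $\xi$ with a density is *$\sigma$-smooth* if $\mathbb E\,|\ln|\xi||\le3$ and
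$$d_{\rm TV}(\xi,e^s\xi)\le |s|/\sigma\qquad\text{for all }s\in\mathbb R.$$

With $g$ standard normal, the following three *standard laws* are $\sigma$-smooth (Appendix A.1):

- Gaussian dropout, $\xi=1+\sigma g$;
- log-normal noise, $\xi=\exp(\sigma g-\sigma^2/2)$;
- uniform noise on $[1-\sigma,1+\sigma]$.

We compare them with two other models. In *Bernoulli dropout*, $\xi$ equals $1/p$ with probability $p$ and is zero otherwise. With *additive noise*, the state is $h_t=\operatorname{relu}(z_t)+\sigma g_t$, where the $g_t$ are independent standard normal vectors.

### 2.3 Learning and Sample Complexity

Examples $(x,y)$, with $y\in\{0,1\}$, are drawn independently from an unknown distribution. The risk of a $[0,1]$-valued function $f$ is $L(f)=\mathbb E|f(x)-y|$. Thus $L(F_\theta)$ is the classification error of one noisy run.

The *sample complexity* $m(\varepsilon)$ is the least number of examples from which some learner achieves
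$$\mathbb E\,L(\hat f)\le\inf_\theta L(F_\theta)+\varepsilon$$
for every distribution. Our lower bounds allow any output $\hat f$. Our upper bounds use empirical risk minimization, without regard to running time.

## 3 Networks as Path Monomials

Unrestricted ReLU states cannot be approximated by a finite grid. We instead write each state as a random number of controlled size times a product of parameters.

### 3.1 Layered Networks

The argument applies to any *layered network* with shared weights. Such a network has $N\ge2$ units in $D$ layers, and unit $v$ computes
$$z_v=a_v(x,\theta)+\sum_u\theta_{\iota(v,u)}h_u,\qquad h_v=\xi_v\operatorname{relu}(z_v). \tag{2}$$
The sum runs over a fixed subset of the preceding layer, and $\iota$ assigns a parameter to each edge. The *drive* $a_v(x,\theta)$ is affine in $\theta$ for each $x$. The last layer is a single unit, whose pre-activation is $o$. Unrolling (1) gives $D=T+1$ and $N=qT+1$.

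**Definition 2 (Path monomials).** The *path monomials* of an input $x$ are the polynomials
$$\alpha(\theta)=a_u(x,\theta)\prod_{i=1}^w\theta_i^{n_i},$$
where $u$ is a unit and the $n_i$ are nonnegative integers with sum at most $D-1$.

There are at most $P=N\binom{w+D-1}{w}$ of them. A recurrent network has exponentially many paths, but for fixed $w$ the number $P$ is polynomial in $T$.

### 3.2 Similar Parameters

**Definition 3 (Similarity).** A parameter $\theta'$ is *$\delta$-similar* to $\theta$ at $x$ if both of the following hold.

1. Each path monomial has the same sign, in $\{-,0,+\}$, at $\theta$ and $\theta'$.
2. For all path monomials $\alpha,\beta$ with $|\alpha(\theta)|\le|\beta(\theta)|$ and $\beta(\theta)\ne0$, the ratios $\rho=\alpha(\theta)/\beta(\theta)$ and $\rho'=\alpha(\theta')/\beta(\theta')$ satisfy
$$|\rho'-\rho|\le2\delta|\rho|+e^{-1/\delta}.$$

**Theorem 1.** *In a layered network with $\sigma$-smooth noise, if $\theta'$ is $\delta$-similar to $\theta$ at $x$, then*
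$$|F_\theta(x)-F_{\theta'}(x)|\le 23N^2\sqrt\delta/\sigma.$$

The proof is in Appendix A.2. Similar parameters may be arbitrarily far apart, and their hidden states may have nearly disjoint distributions. We therefore couple the states only after dividing them by a path monomial chosen during the run. The noise plays two roles. It makes severe cancellation in (2) unlikely, and it absorbs the remaining relative error at each layer. The second role is the multiplicative counterpart of the argument of Fathollah Pour and Ashtiani (2022, 2023).

## 4 Learning with Smooth Noise

Similarity can be certified by the signs of finitely many polynomials in $\theta$. Counting these sign patterns controls the empirical Rademacher complexity
$$\widehat{\mathcal R}_m=\mathbb E_s\sup_\theta\frac1m\sum_{i=1}^ms_iF_\theta(x^{(i)}),$$
where the $s_i$ are independent uniform signs.

**Theorem 2.** *Consider a layered network with $\sigma$-smooth noise. Put $\Pi=P$ if $\theta$ ranges over $\mathbb R^w$, and $\Pi=N\ln R$ if it ranges over $\Theta_R$. For any $m$ inputs,*
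$$\widehat{\mathcal R}_m\le C\sqrt{\frac{w\ln(\Pi/\sigma)}m}.$$
*Consequently, the recurrent network (1) satisfies*
$$m(\varepsilon)\le\frac{Cw}{\varepsilon^2}\left[\ln\binom{w+T}{w}+\ln\frac1\sigma\right]\quad\text{over }\mathbb R^w, \tag{3}$$
$$m(\varepsilon)\le\frac{Cw}{\varepsilon^2}\ln\frac{2qT\ln R}{\sigma}\quad\text{over }\Theta_R. \tag{4}$$

The proof is in Appendix B. Neither bound requires contractive dynamics or bounded inputs. The range $R$ enters (4) through two logarithms, so weights exponentially large or small in $qT$ affect only the constant.

The Rademacher bound also covers averaged soft outputs. Let $\phi(t)=\Pr(V<t)$ for a real random variable $V$; the logistic function is an example. Then $\mathbb E\phi(o)=\Pr(o-V>0)$, and $-V$ can be treated as an input to the last drive. The Rademacher complexity of a class $x\mapsto\mathbb E_Vf(x,V)$ is at most the expected complexity of the class $(x,V)\mapsto f(x,V)$ (Ma et al., 2017, Lemma 7). The same bound therefore holds for $x\mapsto\mathbb E\phi(o)$. Independent noise on the inputs is handled in the same way.

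## 5 Limits of Noise

We now show that (3) cannot be improved, and that the kind of noise matters. All constructions use binary inputs. Throughout this section $d=q$, $\varepsilon\le1/20$, and $q$ and $T$ exceed a sufficiently large constant.

### 5.1 A Matching Lower Bound

**Theorem 3.** *Let $\xi$ follow one of the three standard laws, with $2^{-T}\le\sigma\le1$. For Gaussian dropout, assume also that $T\le\exp(q/(100\sigma^2))$. Then, over $\mathbb R^w$,*
$$m(\varepsilon)=\Theta\left(\frac w{\varepsilon^2}\left[\ln\binom{w+T}{w}+\ln\frac1\sigma\right]\right).$$

The proof is in Appendix C.2. For fixed $\sigma$, the theorem gives
$$\varepsilon^2m(\varepsilon)\asymp\begin{cases}wT\ln(1+w/T),&T\le w,\\ w^2\ln(1+T/w),&T\ge w.\end{cases}$$
So the growth in $T$ becomes logarithmic once the sequence is longer than the parameter vector.

The factor $w^2$ has no counterpart in the sigmoid bound. Multiplicative noise erases the low-order digits of an activation but preserves its order of magnitude, and a ReLU network can compute with orders of magnitude. By (4), this requires weights of enormous range.

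### 5.2 Additive Noise and Bernoulli Dropout

**Theorem 4.** *The bound $m(\varepsilon)\ge cwT/\varepsilon^2$ holds in each of the following cases.*

*(a) The noise is additive, of any level $\sigma\ge0$. For $\sigma\le1$, the bound already holds over $\Theta_R$ with $\ln R=O(T+\ln q)$.*

*(b) The noise is Bernoulli dropout with fixed $p\in(0,1)$, and $T\le e^{c\sqrt q}$. The bound already holds over $\Theta_R$ with $R=\max(24,1/p)$. Here all constants may depend on $p$.*

The proof is in Appendix C.3. On both parameter sets, (4) gives $O(w\ln(qT/\sigma)/\varepsilon^2)$ for Gaussian dropout. Taking $p=1/2$ and $\sigma=1$ yields two forms of dropout with mean one and variance one. On the same architecture and weights, one has sample complexity at least linear in $T$, and the other at most logarithmic.

## 6 Conclusions

We determined the sample complexity of ReLU recurrent networks under three standard multiplicative noise laws, and showed that additive noise and Bernoulli dropout leave it at least linear in the sequence length. The upper bounds require fresh noise at each step. They apply to the noisy network and its average, and Theorem 4(a) with $\sigma=0$ shows that they fail if the noise is replaced by its mean. We have not determined the rate for Gaussian dropout beyond the exponential lengths in Theorem 3, or whether (4) is tight for constant $R$.

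# Appendix

## A Smooth Noise and Similar Parameters

### A.1 The Standard Laws Are Smooth

Let $f$ be the density of $\xi$, and let $\mathcal V$ be the total variation of the function $u\mapsto uf(u)$. On each half-line, in the coordinate $\ln|u|$, the density is $|u|f(u)$ and scaling is a translation. Hence $d_{\rm TV}(\xi,e^s\xi)\le|s|\mathcal V/2$. For the Gaussian, log-normal and uniform laws, respectively,
$$\mathcal V=\mathbb E|1-g^2-g/\sigma|\le\sqrt{2+\sigma^{-2}},\qquad \mathcal V=\frac{2}{\sigma\sqrt{2\pi}},\qquad \mathcal V=1+\frac1\sigma.$$
Each is at most $2/\sigma$.

For the log-normal law, $\mathbb E|\ln\xi|\le\sigma+\sigma^2/2$. The other two laws have $\mathbb E|\xi-1|\le1$ and density at most $1$ on $[-1/2,1/2]$. Therefore
$$\mathbb E|\ln|\xi||\le\mathbb E|\xi-1|+\ln2+\int_{-1/2}^{1/2}\ln\frac1{2|u|}\,du\le3.$$
We also note that all three laws satisfy $\mathbb E(\xi-1)^2\le2\sigma^2$.

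### A.2 Proof of Theorem 1

Put $\varepsilon=\sqrt{486\,\delta}\,N^2/\sigma$. We show that $|F_\theta(x)-F_{\theta'}(x)|\le\varepsilon$, and may assume $\varepsilon<1$. Define
$$\eta=\frac{\sigma\varepsilon}{9N^2},\quad \Lambda=\frac{3N}\eta,\quad \kappa=\frac{9N}\varepsilon,\quad \tau=6\delta\Lambda=\frac{\sigma\varepsilon}{3N},\quad H_t=(\Lambda e^\kappa)^t.$$
Since $D\le N$, we have $2\ln H_D\le2N(\Lambda+\kappa)\le72N^4/(\sigma\varepsilon)^2\le1/(2\delta)$. Also $\ln(N/\delta)\le2\ln(1/\delta)\le1/(2\delta)$. Thus
$$NH_D^2e^{-1/\delta}\le\delta. \tag{5}$$
The *terms* of $z_v$ are its drive and the products $\theta_{\iota(v,u)}h_u$. There are at most $N$ of them.

**Lemma 5.** *With probability at least $1-2\varepsilon/3$, every unit $v$ in the run with parameter $\theta$ satisfies*
$$|\ln|\xi_v||\le\kappa\qquad\text{and}\qquad\sum_{\text{terms }y\text{ of }z_v}|y|\le\Lambda|z_v|. \tag{6}$$

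*Proof.* By Markov's inequality, the first condition fails somewhere with probability at most $3N/\kappa=\varepsilon/3$.

Comparing the distribution functions of $\ln|\xi|$ and $\ln|\xi|+s$ shows that $\ln|\xi|$ lies in any given interval of length $s$ with probability at most $s/\sigma$.

Fix an edge from $u$ to $v$. Condition on all noise in the layers up to that of $u$, except $\xi_u$. The term on this edge is then $y_0\xi_u$, and $z_v=y_0\xi_u+y_1$, with $y_0,y_1$ fixed. The event $|z_v|<\eta|y_0\xi_u|$ is empty unless $y_0y_1\ne0$. In that case it implies
$$(1-\eta)|\xi_u|<|y_1/y_0|<(1+\eta)|\xi_u|.$$
This confines $\ln|\xi_u|$ to an interval of length $\ln\frac{1+\eta}{1-\eta}\le3\eta$. A union bound over edges costs at most $3N^2\eta/\sigma=\varepsilon/3$.

Outside these events, the edge terms of $z_v$ have total magnitude at most $N|z_v|/\eta$. The drive then has magnitude at most $(1+N/\eta)|z_v|$. Adding the two bounds gives (6). ∎

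**Proof of Theorem 1.** Primes refer to the run with parameter $\theta'$.

*Choice of monomials.* Using only the unprimed run, we assign a path monomial $\alpha_v$ to each unit with $z_v\ne0$. A nonzero drive has monomial $a_v$. A nonzero term $\theta_ih_u$ has monomial $\theta_i\alpha_u$. Among the monomials of the nonzero terms of $z_v$, let $\alpha_v$ be the first of largest magnitude at $\theta$.

In layer $t$, this monomial has at most $t-1$ factors besides its drive. It is nonzero at $\theta$ and has the same sign at $\theta'$. We may therefore set
$$\zeta_v=\frac{z_v}{\alpha_v(\theta)},\qquad\zeta_v'=\frac{z_v'}{\alpha_v(\theta')},\qquad r_v=\frac{\zeta_v'}{\zeta_v}.$$

*Coupling.* Generate both runs one layer at a time. Given the earlier layers, draw the pairs $(\xi_v,\xi_v')$ independently, with both marginals equal to the law of $\xi$. If $z_v>0$ and $r_v\in[e^{-\tau},e^\tau]$, use a maximal coupling of $\xi_v$ and $r_v\xi'_v$, so that
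$$\Pr(\xi_v\ne r_v\xi_v')\le\tau/\sigma.$$
Otherwise take $\xi_v'=\xi_v$. Each run then has the correct distribution. Since $N\tau/\sigma=\varepsilon/3$, with probability at least $1-\varepsilon$ all the maximal couplings succeed and (6) holds. We work on this event.

*Induction.* We claim that each unit $u$ in layer $t$ has either $h_u=h_u'=0$, or
$$h_u=\mu_u\alpha_u(\theta),\qquad h'_u=\mu_u\alpha_u(\theta'),\qquad H_t^{-1}\le|\mu_u|\le H_t \tag{7}$$
for a common number $\mu_u$. Assume this for layer $t-1$; for $t=1$ there is nothing to assume. Let $v$ be in layer $t$.

By the hypothesis and the agreement of signs, each term of $z_v$ vanishes in one run exactly when it vanishes in the other. If $z_v=0$, then all its terms vanish by (6), so $z'_v=0$.

Otherwise, write the nonzero terms in the two runs as $\mu_i\beta_i(\theta)$ and $\mu_i\beta_i(\theta')$, where $\beta_i$ is the monomial of the term and $\mu_i=1$ for the drive. Let $\rho_i$ and $\rho_i'$ be the values of $\beta_i/\alpha_v$ at $\theta$ and $\theta'$. Then
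$$\zeta_v=\sum_i\mu_i\rho_i,\qquad\zeta'_v=\sum_i\mu_i\rho'_i.$$
All $|\rho_i|\le1$, and one $\rho_i$ equals $1$. By (6),
$$\frac1{\Lambda H_{t-1}}\le\frac1\Lambda\sum_i|\mu_i\rho_i|\le|\zeta_v|\le NH_{t-1}. \tag{8}$$
Similarity, followed by (8) and (5), gives
$$|\zeta_v'-\zeta_v|\le2\delta\sum_i|\mu_i\rho_i|+NH_{t-1}e^{-1/\delta}\le3\delta\Lambda|\zeta_v|=\frac\tau2|\zeta_v|.$$
Hence $r_v\in[e^{-\tau},e^\tau]$, and $z_v$ and $z_v'$ have the same sign.

If they are negative, both outputs vanish. If they are positive, the coupling gives $\xi_v\zeta_v=\xi_v'\zeta_v'$. This number serves as $\mu_v$, and its bounds follow from (6), (8) and $N\le\Lambda$. This proves (7).

The same argument shows that the pre-activations of the last unit have the same sign. The two predictions therefore agree with probability at least $1-\varepsilon$. ∎

## B Proof of Theorem 2

We use Warren's theorem (1968) in the form given by Goldberg and Jerrum (1995): $M\ge w$ real polynomials of degree at most $\Delta$ in $w$ variables realize at most $(8e\Delta M/w)^w$ patterns in $\{-,0,+\}^M$.

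**Lemma 6.** *For $0<\varepsilon\le1$ and any $m$ inputs, the parameter set can be partitioned into at most*
$$\big[Y(1+m/w)\big]^w,\qquad Y=\big(\Pi/(\sigma\varepsilon)\big)^C,$$
*classes, within each of which $F_\theta$ varies by at most $\varepsilon$ at each of these inputs.*

*Proof.* Take $\delta=(\sigma\varepsilon/(23N^2))^2$. By Theorem 1, it suffices to give test polynomials whose signs certify $\delta$-similarity.

*Unrestricted parameters.* Let $J=\lceil\delta^{-2}\rceil$. For each input, test all path monomials $\alpha$ and all polynomials
$$\alpha^2-e^{-2j\delta}\beta^2,\qquad 0\le j\le J.$$
Suppose these have the same signs at $\theta$ and $\theta'$. The ratios $\rho,\rho'$ of Definition 3 then have the same sign. If $|\rho|<e^{-J\delta}$, the same holds for $|\rho'|$, so $|\rho-\rho'|\le e^{-1/\delta}$. Otherwise both magnitudes lie in one interval $[e^{-(j+1)\delta},e^{-j\delta}]$, so $|\rho-\rho'|\le2\delta|\rho|$. There are at most $mP^2(J+2)$ tests, of degree at most $2D$.

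*Parameters in $\Theta_R$.* Let $\delta_0=\delta/(2D)$ and $J=\lceil(\delta^{-1}+2D\ln R)/\delta_0\rceil$. For $|j|\le J$, test
$$\theta_i,\qquad\theta_i^2-e^{2j\delta_0},\qquad a_u,\qquad a_u^2-e^{2j\delta_0}a_{u'}^2,$$
using the drives of every input. Agreement of these signs implies agreement of the signs of all path monomials.

A nonzero ratio in Definition 3 is a product of $a_u/a_{u'}$ and at most $2D-2$ factors $\theta_i^{\pm1}$. Each such factor has magnitude in $[1/R,R]$, and it changes by a factor of at most $e^{\delta_0}$ between $\theta$ and $\theta'$. Since $|\rho|\le1$, we have $|a_u/a_{u'}|\le R^{2D}\le e^{J\delta_0}$ at $\theta$.

If $|a_u/a_{u'}|<e^{-J\delta_0}$ at $\theta$, this also holds at $\theta'$, and $|\rho|,|\rho'|\le e^{-1/\delta}$. Otherwise $a_u/a_{u'}$ changes by a factor of at most $e^{\delta_0}$, so $\rho'/\rho\in[e^{-\delta},e^\delta]$. In either case similarity holds. There are at most $(w+mN^2)(2J+2)$ tests, of degree at most $2$.

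In both settings, pad the list to at least $w$ tests and apply Warren's theorem. Since $\Pi\ge N\ge\max(2,D)$, the resulting count has the stated form. ∎

**Proof of Theorem 2.** We remove the dependence on $m$ by the sampling argument of Dudley (1978). Let $Q$ be any input distribution. Suppose that $M\ge2$ functions $F_\theta$ are pairwise more than $2\varepsilon$ apart in $L^2(Q)$. As they take values in $[0,1]$, each pair differs by more than $\varepsilon$ on a set of probability at least $3\varepsilon^2$.

Draw $\lceil\varepsilon^{-2}\ln M\rceil$ inputs from $Q$. The probability that some pair differs by at most $\varepsilon$ on all of them is at most $M^2e^{-3\ln M}<1$. For some choice of inputs, the $M$ functions therefore lie in different classes of Lemma 6. With $t=(\ln M)/w$, this gives
$$e^t\le Y(2+t/\varepsilon^2)\le2Y\varepsilon^{-2}e^{t/2}.$$
Hence $\ln M\le Cw\ln(\Pi/(\sigma\varepsilon))$. A maximal separated set is a cover, so the $L^2(Q)$ covering numbers $\mathcal N(\varepsilon)$ obey a bound of the same form.

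Take $Q$ to be the empirical distribution. Dudley's entropy bound yields
$$\widehat{\mathcal R}_m\le\frac{12}{\sqrt m}\int_0^1\sqrt{\ln\mathcal N(\varepsilon)}\,d\varepsilon\le C\sqrt{\frac{w\ln(\Pi/\sigma)}m}.$$

Since $|F_\theta-y|=y+(1-2y)F_\theta$, the loss class has the same Rademacher complexity. By symmetrization, minimizing the empirical risk to within $\varepsilon/2$ gives expected excess risk at most $2\mathbb E\widehat{\mathcal R}_m+\varepsilon/2$.

For (1), we have $N=qT+1\le\binom{w+T}{w}^2$, so $\ln P\le3\ln\binom{w+T}{w}$. This proves (3), and $N\le 2qT$ proves (4). ∎

## C Lower Bounds

### C.1 Shattering and Schedules

We say that $n$ inputs are *shattered* if, for every $\omega\in\{0,1\}^n$, some parameter satisfies $|F_\theta(x^{(i)})-\omega_i|\le1/4$ for all $i$. The next lemma is the standard testing argument.

**Lemma 7.** *If $n$ inputs are shattered and $\varepsilon\le1/20$, then $m(\varepsilon)\ge n/(2400\varepsilon^2)$.*

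*Proof.* Let $a=5\varepsilon$ and draw $\omega$ uniformly. Let $x$ be uniform on the shattered inputs, and give $x^{(i)}$ the label $\omega_i$ with probability $1/2+a$. Then
$$L(f)=\frac12-a+\frac{2a}n\sum_i|f(x^{(i)})-\omega_i|.$$
Two choices of $\omega$ that differ in one bit give sample distributions with KL divergence
$$\frac mn\,2a\ln\frac{1+2a}{1-2a}\le\frac{12a^2m}n.$$
If $m\le n/(96a^2)$, Pinsker's inequality bounds their total variation distance by $1/4$. Every learner then has $\mathbb E|\hat f(x^{(i)})-\omega_i|\ge3/8$. Its expected excess risk, averaged over $\omega$, is at least $2a(3/8-1/4)>\varepsilon$. ∎

All our constructions use $B=-MI$ and $x_t\in\{0,1\}^q$. A unit is *off* when its input coordinate is $1$, and *on* otherwise. If $M$ exceeds the rest of every pre-activation, the ReLU of an off unit is zero. An on unit is unaffected by the input. An input sequence is thus a *schedule* that says which units are on at each step.

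Units are off, and weights and biases are zero, unless specified otherwise. In a pre-activation, the name of a unit stands for its output at the preceding step.

### C.2 Proof of Theorem 3

The first construction stores labels in the exponents of weights. It adapts bit extraction (Koiran and Sontag, 1998; Bartlett et al., 2019) to the limit in which sums act as maxima of exponents (Viro, 2001).

**Lemma 8.** *Under the assumptions of Theorem 3, at least $cw\ln\binom{w+T}{w}$ inputs are shattered.*

*Proof.* Let $k=\lfloor q/8\rfloor$ and $E=\lfloor(T-12)/10\rfloor$.

*The table.* We use a $2k\times k$ table of nonnegative integers $e_{ij}$. Its last $k$ rows hold arbitrary integers with $K$ digits in base $\beta$, where $\beta\ge2$ is a power of two. Its first $k$ rows hold constants for reading these digits. The constants, and a number $\ell$ of parallel *lanes*, depend on the length.

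- **Long sequences, $E\ge k^2$.** Choose the largest $\beta$ with $\beta-1\le E/k^2$. Put $K=k^2$ and $\ell=1$. Store the constants $\beta^l$ for $0\le l<K$.
- **Short sequences, $E<k^2$.** Choose the largest $\beta$ with $\beta-1\le(k^2/E)^{1/4}$. Put $K=\lceil E/2\rceil$ and $\ell=\beta-1\le\sqrt k$. For each $l<K$, store $\beta^l,2\beta^l,\dots,\ell\beta^l$ consecutively in one row. These blocks fit because $k\lfloor k/\ell\rfloor\ge k^2/(2\ell)\ge E/2$.

For positive integers $a\le a'$, the quantity $\ln\binom{a+a'}{a}$ is within a constant factor of $a\ln(1+a'/a)$. Since $k^2\asymp w$ and $E\asymp T$, both cases give
$$K\log_2\beta\ge c\ln\binom{w+T}{w}.$$
It therefore suffices to construct, for each bit of each of the $k^2$ stored integers, a schedule that reads this bit. The schedule must not depend on the stored integers.

*Bundles.* A *bundle* consists of $r$ units that have the same incoming weights and are switched together. Other units read their average. A bundle thus acts as one unit whose noise is the average of $r$ copies of $\xi$.

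For the two positive laws, take $r=1$. For Gaussian dropout, take $r=\lceil2\sigma^2\ln(8qT)\rceil$. An average is then nonpositive with probability at most $e^{-r/(2\sigma^2)}\le1/(8qT)$. Hence there is a finite $H$ such that, with probability at least $3/4$, all individual noise magnitudes and all bundle averages lie in $[1/H,H]$. We work on this event. In particular, all bundle outputs are nonnegative.

*Wiring.* Let $\Gamma$ be large. Below, $U_i$ and $V_j^\pm$ are single units and all others are bundles. The indices range over $1\le i\le2k$, $1\le j\le k$ and $1\le a\le\ell$.

| Unit | Pre-activation |
|---|---|
| $U_i$ | $G$ |
| $V_j^\pm$ | $\pm\sum_i\Gamma^{e_{ij}}U_i$ |
| $X_a^\pm$ | $\pm\sum_{j\equiv a\ (\mathrm{mod}\ \ell)}(V_j^++V_j^-)$ |
| $Y_a$ | $X_a^++X_a^-$ |
| $W_a$ | $X_a^++X_a^--\Gamma^{1/2}S$ |
| $Y_a'$ | $Y_a-\Gamma W_a$ |
| $O$ | $1$ |
| $C_G,\ C_Z,\ C_S$ | $Z,\ G,\ G$, respectively |
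| $G$ | $G+C_G+\sum_aY_a'$ |
| $Z$ | $Z+C_Z+O$ |
| $S$ | $S+C_S$ |

The output is $o=Z-\Gamma^{-1/2}S$.

The construction uses $4k+(5\ell+7)r$ units. For short sequences, $r=O(\ln q)$ and $\ell\le\sqrt k$. For long sequences, $(5\ell+7)r=12r\le0.24q+O(\ln q)$ by the assumption on $T$. In both cases it fits in $q$ units.

*Orders.* A value has *order* $e$ if its magnitude is $\Theta(\Gamma^e)$ as $\Gamma\to\infty$, uniformly on our event. Noise preserves orders. A sum of nonnegative values has the largest of their orders. A difference of positive values with distinct orders has the sign and order of the dominant term. There are finitely many tables, schedules and steps, so we can choose $\Gamma$ large enough for all the comparisons below, and then choose $M$ large enough.

Once initialized, $S$ and $Z$ stay on. Write $s,z,g$ for the orders of $S,Z,G$; these will be integers. We use three instructions.

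- **Reset**, two steps. Switch $C_G$ on with $G$ off, and then switch $G$ on. This sets $g=z$.
- **Keep**, two steps. With $G$ kept on, switch $C_Z$ on for the first step. This sets $z$ to $\max(z,g)$, or leaves it unchanged if $G=0$.
- **Advance$(i,\mathcal J)$**, six steps, where the columns in $\mathcal J$ are distinct modulo $\ell$. Switch on, for one step each: $U_i$; the $V_j^\pm$ with $j\in\mathcal J$; all $X_a^\pm$; all $Y_a$ and $W_a$; all $Y_a'$; and $G$.

Consider Advance with $G>0$, and a column $j\in\mathcal J$ in lane $a$. Whatever the signs of the individual noises, exactly one of $V_j^\pm$ and exactly one of $X_a^\pm$ are nonzero. So $Y_a$ is positive and has order $g+e_{ij}$. If this order exceeds $s$, then $W_a$ has the same order and $Y'_a=0$. Otherwise $W_a=0$ and $Y_a'$ has order $g+e_{ij}$. Advance therefore performs
$$g\leftarrow\max\{g+e_{ij}:\ j\in\mathcal J,\ g+e_{ij}\le s\}.$$
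It leaves $G=0$ if this set is empty or if $G$ was already zero.

*Loading an integer.* Switch on $O$ and then $Z$, which gives $z=0$. Apply Reset. Apply Advance$(k+i,\{j\})$ with all $W_a$ kept off, so that no comparison is made. Then switch on $C_S$, followed by $S$. After these twelve steps, $s=e_{k+i,j}$ and $z=0$.

*Reading a bit.* For each digit position $l$, choose a set $\mathcal Y_l\subseteq\{0,\dots,\beta-1\}$ containing $0$. For $l=K-1,\dots,0$, we perform
$$z\leftarrow z+\beta^l\max\{v\in\mathcal Y_l:\ z+v\beta^l\le s\}. \tag{9}$$
For short sequences, apply Reset, one Advance using the constants $v\beta^l$ with $v\in\mathcal Y_l\setminus\{0\}$, and Keep. For long sequences, apply Reset and then $\beta-1$ Advances using the constant $\beta^l$. Follow the $v$-th Advance by Keep exactly when $v\in\mathcal Y_l$.

In either case there are at most $E$ Advances in total, each accompanied by at most one Reset and one Keep. The schedule takes at most $12+10E\le T$ steps. For any remaining steps, only $S$ and $Z$ are on.

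To read a given bit, let $\mathcal Y_l$, at the digit containing that bit, consist of the digit values in which the bit is zero. Allow all values at the other digits. If the bit of $s$ is zero, (9) recovers the digits of $s$ in turn. It ends with $z=s$, so $o>0$. If the bit is one, the final $z$ differs from $s$ in that bit. Then $z\le s-1$, so $o<0$. ∎

The second construction accounts for the term $\ln(1/\sigma)$. It is the classical Cantor-set encoding (Siegelmann and Sontag, 1995; Koiran and Sontag, 1998), with its errors made explicit.

**Lemma 9.** *Let $1\le K\le T-3$, $k=\lfloor q/2\rfloor-1$ and $\eta=3^{-K}/(25q)$. There are $k^2K$ schedules on which noiseless networks in $\Theta_6$ realize every labeling. The labels are unchanged if each unit output is perturbed by at most $\eta$ at each step. Under these perturbations all ReLU values are at most $2$. Each schedule has at most $2K+4$ pairs of a unit and a step at which it is on.*

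*Proof.* The map
$$f(y)=3\operatorname{relu}(y)-6\operatorname{relu}(y-1/2)$$
is $3$-Lipschitz. It maps each of $I_0=[0,1/3]$ and $I_1=[2/3,1]$ onto $[0,1]$. By taking preimages, for any labels $\omega_{ijl}$ we can choose $y_{ij}\in I_1$ such that $f^l(y_{ij})\in I_{\omega_{ijl}}$ for $1\le l\le K$.

Use units $U_1,\dots,U_k$ with bias $1$, and units $V_1,\dots,V_k$ with pre-activations $\sum_iy_{ij}U_i$. Two further units $X,X'$ have pre-activations $y$ and $y-1/2$, where
$$y=3X-6X'+\sum_jV_j.$$
Put $o=X-1/2$ and $M=6$. The schedule $(i,j,l)$ switches on $U_i$ at time $T-l-2$, then $V_j$ at time $T-l-1$, and keeps $X,X'$ on from time $T-l$ onward.

At time $T-l$, the value $y$ differs from $y_{ij}$ by at most $(2k+9)\eta$. Each later step multiplies the error by at most $3$ and adds at most $(k+9)\eta$. Including the last perturbation,
$$\big|o-(f^l(y_{ij})-1/2)\big|\le\tfrac12(2k+9)3^{K+1}\eta\le\tfrac3{25}<\tfrac16.$$
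So the label is correct. The same estimates show inductively that every pre-activation, apart from its input term, is at most $2$. Hence $M=6$ suffices. ∎

**Proof of Theorem 3.** The upper bound is (3). If $\sigma>10^{-5}q^{-2}$, then $\ln(1/\sigma)\le C\ln\binom{w+T}{w}$, and the lower bound follows from Lemmas 7 and 8.

Otherwise, apply Lemma 9 with $K=\lfloor\frac14\log_2(1/\sigma)\rfloor\le T-3$. Multiplicative noise affects only the units that are on. It perturbs them by at most $\eta$ when $|\xi-1|\le\eta/2$. Since $\sigma^2\le16^{-K}10^{-5}q^{-2}$, Chebyshev's inequality bounds the probability of a larger deviation by
$$(2K+4)\frac{8\sigma^2}{\eta^2}\le\frac{2K+4}{20}\left(\frac9{16}\right)^K\le\frac14.$$
Thus $cw\ln(1/\sigma)$ inputs are shattered. Apply Lemma 7 to the larger of this set and the set from Lemma 8. ∎

### C.3 Proof of Theorem 4

**Part (a).** Use Lemma 9 with $K=T-3$. Multiply $B$, $b$ and $\gamma_0$ by
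$$\lambda=2\max(1,\sigma)\sqrt{qT}/\eta.$$
By homogeneity, $h_t/\lambda$ follows the original network with additive noise of level $\sigma/\lambda$. Some perturbation exceeds $\eta$ with probability at most $qT\sigma^2/(\lambda\eta)^2\le1/4$. So $k^2(T-3)\ge cwT$ inputs are shattered by parameters in $\Theta_{6\lambda}$. Lemma 7 gives the claim.

**Part (b).** We use redundant copies in the manner of von Neumann (1956), arranged so that each copy is either exact or erased. Multiply every weight leaving a unit by $p$. This cancels the factor $1/p$, so each output is simply retained with probability $p$ or erased.

Let $f(y)=3y-2$ on $I_0=[1,4/3]$ and $f(y)=3y-4$ on $I_1=[5/3,2]$. Both branches map onto $[1,2]$. Put $K=\lfloor(T-3)/2\rfloor$. For any labels, choose $y_{ij}$ such that $f^l(y_{ij})\in I_{\omega_{ijl}}$ for $0\le l\le K$. Set
$$r_0=\lceil3/p^4\rceil,\qquad r=\max\{r_0,\lceil p^{-3}\ln(8T)\rceil\},\qquad k=\lfloor q/(4r_0)\rfloor.$$

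For each $a\le r_0$, use units $U_i^a$ with bias $1$ and units $V_j^a$ with pre-activations $\sum_iy_{ij}U_i^a$, where $i,j\le k$. For $a,a'\le r$, use the following units, omitting the sum over $j$ when $a>r_0$.

| Unit | Pre-activation |
|---|---|
| copy $X_a$ | $\sum_{a'}(S^0_{aa'}+S^1_{aa'})+\sum_jV_j^a$ |
| flag $W_a$ | that of $X_a$, minus $3/2$ |
| selector $S^0_{aa'}$ | $3X_{a'}-2-4\sum_{e<a'}X_e-24\sum_eW_e$ |
| selector $S^1_{aa'}$ | $3X_{a'}-4-4\sum_{e<a'}X_e$ |

Put $o=\sum_aW_a$ and $M=6$. There are $2kr_0+2r+2r^2\le q$ units when $T\le e^{c\sqrt q}$ and $q$ is large. All nonzero parameters have magnitude in $[p,24]$.

The schedule $(i,j,l)$ starts at time $T-2l-2$. It switches on the $U_i^a$, then the $V_j^a$, and then all copies and flags. It continues with $l$ rounds, each consisting of one step with all selectors on and one step with all copies and flags on.

Say that a step *holds $y$* if:

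- every copy outputs $y$ or $0$;
- every flag outputs $\operatorname{relu}(y-3/2)$ or $0$;
- for some $a$, the pre-activation of $X_a$ is $y$, and both $X_a$ and $W_a$ are retained.

The first step with copies on holds $y_{ij}$, except with probability $(1-p^4)^{r_0}\le1/8$.

Suppose a step holds $y\in I_0\cup I_1$, and let $a'$ index the first nonzero copy. All selectors with a different second index vanish at the next step. If $y\in I_0$, every flag is zero, so $S^0_{aa'}$ has ReLU value $f(y)$ and $S^1_{aa'}$ has value zero. If $y\in I_1$, some flag is at least $1/6$, so $S^0_{aa'}$ has value zero and $S^1_{aa'}$ has value $f(y)$. Throughout, pre-activations apart from the input term are at most $4$, so $M=6$ suffices.

Thus, for each $a$, exactly one selector carries $f(y)$. This selector, $X_a$ and $W_a$ are all retained with probability $p^3$, independently over $a$. The end of the round therefore holds $f(y)$, except with probability $(1-p^3)^r\le1/(8T)$.

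With probability at least $3/4$, the last step holds $f^l(y_{ij})$. Then $o>0$ exactly when $\omega_{ijl}=1$. So $k^2(K+1)\ge cwT$ inputs are shattered, and Lemma 7 completes the proof. ∎
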